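\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mle}{\widehat{\theta}}
\newcommand{\subG}{\operatorname{subG}}
\newcommand{\subGam}{\operatorname{sub\Gamma}}

\title{Concentration inequalities of MLE\\ without entropy or martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang, Liu and Wei proved sub-Gaussian and sub-Gamma concentration for the maximum likelihood estimator (MLE) of a real parameter, under a Hessian condition and a Lipschitz condition. We give a short, self-contained proof of their theorem, with the same or smaller constants. One application of $e^x\ge 1+x$ bounds the moment generating function of the centered MLE by that of the centered, rescaled score at a non-random point. That score is a sum of independent variables, so no inequality of McDiarmid type is needed.
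\end{abstract}

\section{Introduction}

Consider an i.i.d.\ sample $X_1,\dots,X_n$ from a metric space $(\mathcal X,d)$, and densities $p(x,\theta)$ indexed by an interval $\Theta\subset\mathbb R$. With the loss $l(x,\theta):=-\log p(x,\theta)$, the maximum likelihood estimator (MLE) is
\begin{equation}\label{eq:MLE}
\mle:=\mathop{\arg\min}_{\theta\in\Theta}\ \frac1n\sum_{k=1}^n l(X_k,\theta).
\end{equation}
We are concerned with the size of $\mle-\E\mle$ for a fixed $n$. \citet{Miao} obtained a sub-Gaussian bound through logarithmic Sobolev inequalities. The main result of \citet[Theorem 1]{YLW} makes the constants explicit and also covers sub-exponential data. For sub-Gaussian bounds with unspecified constants in models that need not be convex, see \citet{BD}.

The proofs of this theorem known to us treat $\mle$ as a general function of independent variables. They first bound the change in $\mle$ when one observation is replaced, and then combine the $n$ coordinates by a tensorization argument. \citet{YLW} tensorize by the entropy method of \citet{MP}, which rests on the subadditivity of entropy and two integral representations. A shorter route uses the Doob martingale and $n$ successive conditionings. On that route the sub-Gaussian case follows from \citet[Theorem 1 and its proof]{Kon}, and the sub-exponential case from \citet[Proposition 3.1]{DF}; \citet{Bir} gives a recent martingale inequality that handles both kinds of tails.

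Our proof has neither the replacement step nor the tensorization step. The contributions are as follows.
\begin{itemize}
\item Proposition \ref{prop:comp} compares the moment generating function (MGF) of the centered MLE directly with that of the centered score at one non-random parameter. Its proof takes a few lines and does not use independence.
\item Theorem \ref{thm:MLE} recovers the whole of Theorem 1 in \citet{YLW}. After the comparison, it only remains to bound the MGF of a sum of independent variables. No result from the works cited here is invoked.
\end{itemize}

\textbf{Notations}. We keep the notation of \citet{YLW}. For a centered random variable (r.v.) $Z$, the statement $Z\sim\subG(\sigma^2)$ means $\log\E e^{sZ}\le \sigma^2s^2/2$ for all real $s$, and $Z\sim\subGam(\eta,M)$ means $\log \E e^{sZ}\le \frac{\eta s^2}{2(1-M|s|)}$ for $|s|<1/M$. The sub-exponential and sub-Gaussian norms are, in this order,
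\[
\|Z\|_{\theta_1}=\sup_{p\ge1}\Big[\frac{\E|Z|^p}{p!}\Big]^{1/p},\qquad
\|Z\|_{\theta_2}=\sup_{p\ge1}\Big[\frac{\E Z^{2p}}{(2p-1)!!}\Big]^{1/(2p)}.
\]
The loss is twice differentiable in $\theta$, with derivatives $\dot l$ and $\ddot l$. The sample $(Y_1,\dots,Y_n)$ is an independent copy of $(X_1,\dots,X_n)$. As in \citet{YLW}, we suppose that \eqref{eq:MLE} defines a r.v. That $\Theta$ is an interval is implicit there, in the use of the mean value theorem. We allow $\mle$ to be an endpoint of $\Theta$.

\section{From MLE to a Sum of Scores}

\subsection{A comparison of MGFs}

The Hessian and Lipschitz conditions of \citet{YLW} ask for constants $c_H,c_l>0$ such that, for all $x,y\in\mathcal X$ and $\theta\in\Theta$,
\[
\text{(C.1)}\quad \ddot l(x,\theta)\ge c_H;\qquad\qquad
\text{(C.2)}\quad |\dot l(x,\theta)-\dot l(y,\theta)|\le c_l\,d(x,y).
\]
Define the rescaled score
\[
W(u):=-\frac1{nc_H}\sum_{k=1}^n\dot l(X_k,u),\qquad u\in\Theta .
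\]
Under (C.1), the difference $\mle-u$ lies between $0$ and $W(u)$. The difficulty is that this relation need not survive centering. The next proposition shows that centering costs nothing in the MGF at $s$, provided $u$ is chosen so that $\E e^{s(\mle-u)}=1$.

\begin{proposition}[Comparison with the score]\label{prop:comp}
Assume {\rm(C.1)}. Fix $s\neq0$, and suppose that $W(u)$ and $e^{sW(u)}$ are integrable for each $u\in\Theta$. Then $\mle$ is integrable, and there is a non-random $u\in\Theta$, depending on $s$, such that
\begin{equation}\label{eq:comp}
\E e^{s(\mle-\E\mle)}\le \E e^{s(W(u)-\E W(u))}.
\end{equation}
\end{proposition}

\textbf{Remark 1.} We know of no earlier statement of \eqref{eq:comp}, but its ingredients are classical. Locating an estimator by a monotone score at a fixed point is a device of \citet{Huber}, used for finite samples by \citet{Catoni}. The tangent-line step \eqref{eq:tangent} below amounts to Jensen's inequality under an exponentially tilted measure. The sign argument is the usual one for Chebyshev's covariance inequality, and is akin to the crossing criterion of \citet{Ohlin}. It uses the order of the real line, so the proposition is specific to a real parameter.

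\subsection{Concentration and oracle inequalities of MLE}

Put $D_k:=\dfrac{c_l}{nc_H}\,d(X_k,Y_k)$ and
\[
\sigma^2:=\sum_{k=1}^n\|D_k\|_{\theta_2}^2,\qquad
v:=\sum_{k=1}^n\|D_k\|_{\theta_1}^2,\qquad
M:=\max_{1\le k\le n}\|D_k\|_{\theta_1}.
\]
We leave aside the trivial case where these vanish, in which $\mle$ is almost surely constant.

\begin{theorem}[Concentration inequalities of MLE]\label{thm:MLE}
Assume {\rm(C.1)} and {\rm(C.2)}, and let $t\ge0$.

{\rm(i)} If $\sigma^2<\infty$, then $\mle-\E\mle\sim\subG(\sigma^2)$ and
\[
\pr\{|\mle-\E\mle|>t\}\le 2\exp\Big(-\frac{t^2}{2\sigma^2}\Big).
\]

{\rm(ii)} If $v<\infty$, then $\mle-\E\mle\sim\subGam(2v,M)$ and
\[
\pr\{|\mle-\E\mle|>t\}\le 2\exp\Big(-\frac{t^2}{4v+2Mt}\Big).
\]
\end{theorem}

Part (ii) is exactly the sub-exponential half of Theorem 1 in \citet{YLW}. Part (i) implies the other half, which asserts $\subG(16\sigma^2)$ and the tail bound $2e^{-t^2/(16\sigma^2)}$. The smaller constant in (i) is also available from the martingale argument of \citet{Kon}, so our claim concerns the proof and not the constant.

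\medskip
\textbf{Remark 2.} Condition (C.2) serves only to bound the MGF of the score, and any other such bound can replace it. For example, if $\dot l(X_1,u)-\E\dot l(X_1,u)\sim\subG(\tau^2)$ for each fixed $u$, then (C.1) and Proposition \ref{prop:comp} give $\mle-\E\mle\sim\subG(\tau^2/(nc_H^2))$. In the model $N(\theta,1)$ with $\Theta=\mathbb R$, this is the exact value $1/n$. Indeed $W(u)=\mle-u$ there, and \eqref{eq:comp} is an equality.
\medskip

The same computations bound the distance to the true parameter $\theta^*$. This is the classical use of a monotone score, and it needs no expansion of the bias.

\begin{corollary}[Oracle inequalities of MLE]\label{cor:oracle}
Assume {\rm(C.1)} and {\rm(C.2)}, let $\theta^*\in\Theta$ satisfy $\E\dot l(X_1,\theta^*)=0$, and let $\delta\in(0,1)$. In cases {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:MLE} respectively, with probability at least $1-\delta$,
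\[
|\mle-\theta^*|\le\sigma\sqrt{2\log(2/\delta)},\qquad\quad
|\mle-\theta^*|\le 2\sqrt{v\log(2/\delta)}+M\log(2/\delta).
\]
\end{corollary}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
By (C.1), $W'\le-1$ on $\Theta$. Let $u\in\Theta$. If $u<\mle$, the minimality of $\mle$ gives $W(\mle)\ge0$, and hence $W(u)\ge W(u)-W(\mle)\ge\mle-u>0$. If $u>\mle$, all these inequalities are reversed. So in every case
\begin{equation}\label{eq:between}
\mle-u\ \text{ lies in the closed interval with endpoints $0$ and $W(u)$.}
\end{equation}
In particular $|\mle-u|\le|W(u)|$ and $e^{s(\mle-u)}\le 1+e^{sW(u)}$, so $\mle$ and $e^{s\mle}$ are integrable.

The r.v.\ $e^{s\mle}$ takes values in the interval $\{e^{su}:u\in\Theta\}$, which therefore contains its mean. Choose $u\in\Theta$ with $e^{su}=\E e^{s\mle}$, and set
\[
A:=s(\mle-u),\qquad B:=sW(u),\qquad m:=\E(B-A).
\]
Then $\E e^A=1$. By \eqref{eq:between}, $A$ lies between $0$ and $B$, so $(e^A-1)(B-A)\ge0$. Using first $e^x\ge1+x$ and then this sign relation, we get
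\begin{equation}\label{eq:tangent}
e^{B-m}\ \ge\ e^A(1+B-A-m)\ \ge\ (1-m)e^A+(B-A).
\end{equation}
The right side has mean $(1-m)+m=1$. Thus $\E e^{B-\E B}\ge e^{-\E A}=\E e^{A-\E A}$, which is \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MLE}]
\textbf{Step 1}. We bound the MGF of the score by the standard symmetrization, in the $\cosh$ form also used by \citet{Kon}.

Fix $u\in\Theta$. Let $\xi_k:=-\dot l(X_k,u)/(nc_H)$, and define $\xi_k'$ in the same way from $Y_k$. By (C.2), $|\xi_k-\xi_k'|\le D_k$. In both cases of the theorem $\E D_k<\infty$, so $\xi_k$ is integrable by Fubini's theorem. Jensen's inequality and the symmetry of $\xi_k-\xi_k'$ give
\[
\E e^{s(\xi_k-\E\xi_k)}\le \E e^{s(\xi_k-\xi_k')}=\E\cosh\big(s(\xi_k-\xi_k')\big)\le\sum_{p=0}^\infty\frac{s^{2p}\,\E D_k^{2p}}{(2p)!}.
\]
In case (i), the identity $(2p)!=2^p\,p!\,(2p-1)!!$ shows that the series is at most $\exp(s^2\|D_k\|_{\theta_2}^2/2)$. In case (ii), let $|s|<1/M$ and $a_k:=|s|\,\|D_k\|_{\theta_1}$. Then $a_k^2\le M|s|<1$, and the series is at most
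\[
\sum_{p=0}^\infty a_k^{2p}=1+\frac{a_k^2}{1-a_k^2}\le\exp\Big(\frac{a_k^2}{1-M|s|}\Big).
\]
Since $W(u)=\sum_k\xi_k$ has independent terms, we obtain for every $u\in\Theta$
\begin{equation}\label{eq:score}
\log\E e^{s(W(u)-\E W(u))}\le g(s):=
\begin{cases}
\sigma^2s^2/2 & \text{in case (i), for } s\in\mathbb R,\\[2pt]
vs^2/(1-M|s|) & \text{in case (ii), for } |s|<1/M.
\end{cases}
\end{equation}

\textbf{Step 2}. Step 1 supplies the integrability required in Proposition \ref{prop:comp}, and $g$ does not depend on $u$. Hence $\log\E e^{s(\mle-\E\mle)}\le g(s)$ on the same range of $s$. These are the $\subG(\sigma^2)$ and $\subGam(2v,M)$ statements. Markov's inequality, applied to each tail, now gives
\begin{equation}\label{eq:chernoff}
\pr\{|\mle-\E\mle|>t\}\le 2e^{g(s)-st}
\end{equation}
for every $s\ge0$ in that range. Take $s=t/\sigma^2$ in case (i), and $s=t/(2v+Mt)<1/M$ in case (ii). In both cases $g(s)=st/2$, so the bound is $2e^{-st/2}$, as claimed.
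\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
By \eqref{eq:between}, $|\mle-\theta^*|\le|W(\theta^*)|$, and by assumption $\E W(\theta^*)=0$. So \eqref{eq:score} and Markov's inequality give \eqref{eq:chernoff} with $\theta^*$ in place of $\E\mle$. Write $r:=\log(2/\delta)$. In case (i), take $t=\sigma\sqrt{2r}$ and $s=\sqrt{2r}/\sigma$. In case (ii), take $t=2\sqrt{vr}+Mr$ and $s=\sqrt r/(\sqrt v+M\sqrt r)$. Either choice makes $g(s)-st=-r$, and $2e^{-r}=\delta$.
\end{proof}

\end{document}
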